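\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\AP}{\mathrm{AP}}

\begin{document}
\title{{\itshape A short proof of the minimax rate for testing\\
the components of mixture densities}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two independent samples are drawn from mixtures of $M$ unknown densities,
with known weights that change from one observation to the next. Autin and
Pouet showed that, over Besov bodies of regularity $s$, equality of the
components can be tested at the rate $n^{-2s/(1+4s)}$ and no faster. We give
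a short and self-contained proof of both bounds, for the same test. The
analysis of the variance reduces to one inequality, and no case distinction
is needed. Our constants are explicit in the mixing weights. We also correct
the way the original upper constant depends on $M$.
\end{abstract}

{\renewcommand{\thefootnote}{}
\footnotetext{AMS subject classification: 62C20, 62G10, 62G20, 42C40.}}

\section{Introduction}

\subsection{Mixture model with varying mixing weights}

In many surveys the group of an individual is not recorded, but the
probability of each group is known from aggregated data. The observations
then follow a mixture model whose weights are known and vary with the
individual. Maiboroda \cite{Mai} showed how to estimate the components by
inverting these weights.

Given two such samples, one may ask whether their components agree. With one
component this is the homogeneity problem, studied with wavelets by Butucea
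and Tribouley \cite{BT} and with histograms by Arias-Castro, Pelletier and
Saligrama \cite{APS}. Autin and Pouet \cite{AP} found the minimax rate for
any number of components, and related the separation constants to the
smallest eigenvalue of the Gram matrices of the weights. Their later work on
unknown regularity and ill-conditioned weights is surveyed by Maison
\cite{Maison}. We have not examined the proofs of those extensions, and all
our comparisons refer to the arXiv text \cite{AP}.

The upper bound of \cite{AP} rests on eight technical lemmas. The variance of
the test statistic is split into seven sums, which are expanded according to
the sample each factor comes from. The resulting terms are bounded by counting
overlapping wavelets and by estimating single weights. The lower bound expands
a squared likelihood ratio in symmetric polynomials.

Our proof avoids both computations. We regard the test statistic as a sum of
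scalar products of independent vectors, and we bound the \emph{sum} of their
covariance operators. After this summation, the weights appear only through
the inverse Gram matrices and the wavelets only through Parseval's identity.
This is inequality (\ref{key}), which controls every term of the variance. For
the lower bound we perturb a flat density. Orthogonality of the wavelets is
then enough, and their supports may overlap.

The general tools are classical. The orthogonal decomposition we use is
Hoeffding's \cite{Hoe}. For samples of identically distributed vectors, sums
of scalar products were analysed through covariance operators by Chen and Qin
\cite{CQ} and by Blanchard and Fermanian \cite{BF}; these are the closest
models for our upper bound. Here the vectors have different laws and need not
be centered under the null hypothesis. The prior with random signs is due to
Ingster \cite{Ing} and is used in \cite{AP}, as is the idea of perturbing along
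an eigenvector. Computing the second moment with two independent copies of the
signs is the method of Ingster and Suslina \cite{IS}. No result of these works
is needed in the proofs.

Section \ref{sec2} states the results and compares them with those of
\cite{AP}. Section \ref{sec3} mentions open questions, and Section \ref{sec4}
contains the proofs. The Appendix shows that the points on which our statements
depart from the printed ones are necessary.

\subsection{Wavelet framework}

Let $\phi,\psi\in L_2(\mathbb R)$ be supported in $[-L,L[$, with $\phi$
bounded. Put $\phi_{jk}(x)=2^{j/2}\phi(2^jx-k)$ and
$\psi_{jk}(x)=2^{j/2}\psi(2^jx-k)$. We assume that
$\{\phi_{jk},\psi_{j'k}: j'\ge j,\ k\in\mathbb Z\}$ is an orthonormal basis of
$L_2(\mathbb R)$ for each $j\in\mathbb N$. As is well known, $\psi$ is then
bounded and $\int\psi=0$ (see Lemma \ref{wav}). We write
$$\Phi=\Big\|\sum_k\phi^2(\cdot-k)\Big\|_\infty
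\le\lceil 2L\rceil\,\|\phi\|_\infty^2 .$$
For $s,R>0$, the Besov ball $\mathcal B^s_{2,\infty}(R)$ is the set of
$h\in L_2(\mathbb R)$ such that
$$\sum_{j'\ge j}\sum_k\Big(\int h\,\psi_{j'k}\Big)^2\le R\,2^{-2js}
\qquad\mbox{for all } j\in\mathbb N .$$

\subsection{Mathematical description of the testing problem}

We observe independent real random variables $Y_1,\dots,Y_n,Z_1,\dots,Z_n$.
The densities of $Y_i$ and $Z_i$ are
$$f_i=\sum_{l=1}^M\omega_l(i)\,p_l,\qquad g_i=\sum_{l=1}^M\sigma_l(i)\,q_l .$$
The probability vectors $\omega(i),\sigma(i)\in\mathbb R^M$ are known. The
vectors of densities $\vec p=(p_l)_l$ and $\vec q=(q_l)_l$ are unknown. Vectors
are columns, $^*$ denotes transposition and $|\cdot|$ is the Euclidean norm.

Throughout, the components are probability densities bounded by $R$, and
$$r_n=n^{-\frac{2s}{1+4s}} .$$
The null hypothesis $\mathcal H_0$ and the alternative $\mathcal H_1$ are given
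by the sets
\begin{align*}
\Theta_0&=\{(\vec p,\vec q):\ p_l=q_l \mbox{ and } \|p_l\|_2\le R
 \mbox{ for all } l\},\\
\Theta_1(C)&=\{(\vec p,\vec q):\ p_l-q_l\in\mathcal B^s_{2,\infty}(R)
 \mbox{ for all } l,\ \ \max_l\|p_l-q_l\|_2\ge Cr_n\}.
\end{align*}

\noindent\underline{The minimax setting}\\
The risk of a test $\Delta$ is
$$\mathcal R_n(\Delta,C)=\sup_{\Theta_0}\Prob_{\vec p,\vec q}(\Delta=1)
+\sup_{\Theta_1(C)}\Prob_{\vec p,\vec q}(\Delta=0).$$

\begin{definition}
The sequence $r_n$ is the minimax rate at level $\gamma\in\,]0,1[$ if some
tests $\Delta_n$ satisfy $\limsup_n\mathcal R_n(\Delta_n,C)\le\gamma$ for all
large $C$, while $\liminf_n\inf_\Delta\mathcal R_n(\Delta,C)>\gamma$ for all
small $C>0$.
\end{definition}

\noindent\underline{Hypothesis on the model}\\
Let $\Gamma_n=\sum_i\omega(i)\omega(i)^*$ and
$\Gamma'_n=\sum_i\sigma(i)\sigma(i)^*$, and let $\lambda_n$ be the smallest of
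all the eigenvalues of these two matrices. We work under the assumption of
\cite{AP}:
\begin{itemize}
\item[] HYP-1\quad $\lambda_n\ge Kn$ for a constant $0<K<1$.
\end{itemize}
Maiboroda's inverse weights are $a(i)=n\Gamma_n^{-1}\omega(i)$ and
$b(i)=n(\Gamma_n')^{-1}\sigma(i)$. By definition and by HYP-1,
\begin{equation}\label{weights}
\frac1n\sum_i a(i)\,\omega(i)^*=I_M,\qquad
\frac1{n^2}\sum_i a(i)\,a(i)^*=\Gamma_n^{-1}\le\frac{I_M}{Kn}
\end{equation}
in the order of symmetric matrices. The same holds with $b,\sigma,\Gamma_n'$ in
place of $a,\omega,\Gamma_n$.

\section{Nonparametric test procedure}\label{sec2}

\subsection{Definition of the test procedure}

The statistic of Autin and Pouet at level $j$ is
\begin{align*}
T_j=\frac1{n^2}\sum_{l=1}^M\sum_k\sum_{i\ne i'}
&\big[a_l(i)\phi_{jk}(Y_i)-b_l(i)\phi_{jk}(Z_i)\big]\\
&\times\big[a_l(i')\phi_{jk}(Y_{i'})-b_l(i')\phi_{jk}(Z_{i'})\big].
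\end{align*}
Let $j_n$ be the smallest integer with $2^{j_n}\ge n^{2/(1+4s)}$. Since
$n^{2/(1+4s)}=n^2r_n^4=r_n^{-1/s}$, we have
\begin{equation}\label{level}
2^{j_n-1}<n^2r_n^4\le 2^{j_n},\qquad 2^{-2j_ns}\le r_n^2<2^{-2(j_n-1)s}.
\end{equation}
Given $t>0$, the test is $\Delta_s^*=\mathbf 1\{T_{j_n}>t\,r_n^2\}$.

\subsection{Properties of the test statistic}

The statistic $T_j$ estimates
$$D_j=\sum_{l=1}^M\sum_k\Big(\int(p_l-q_l)\,\phi_{jk}\Big)^2 .$$
We only need a bound on its mean squared error.

\begin{proposition}\label{mse}
For every $j\in\mathbb N$,
$$\E_{\vec p,\vec q}\,(T_j-D_j)^2\le
\frac{8R\Phi M\,2^j+80R^2M^2}{K^2n^2}+\frac{16R}{Kn}\,D_j .$$
\end{proposition}

\begin{remark}
The variance bound of \cite[Proposition 2.2]{AP} has $M^2$ instead of $M$ in
front of $2^j$. It also has a term in $2^{j/2}n^{-3/2}$, which does not arise
here.
\end{remark}

\subsection{Minimax performance of the test procedure}

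\begin{theorem}[Upper bound]\label{up}
Let $0<\gamma<1$ and $s>0$. Put
$$\tau=\frac1K\sqrt{\frac{32R\Phi M}{\gamma}},$$
choose any $t\ge\tau$, and let $C_\gamma^2=R+t+\tau$. Then, for all
$C\ge C_\gamma$,
$$\limsup_{n\to\infty}\ \mathcal R_n(\Delta_s^*,C)\le\gamma .$$
\end{theorem}

\begin{theorem}[Lower bound]\label{low}
Let $0<\gamma<1$ and $s>0$. Let $K'$ be a constant such that
$\lambda_n\le K'n$, and put
$$c_\gamma^4=\frac{(R\wedge R^2)\,\ln[1+4(1-\gamma)^2]}{2M^2K'^2}\wedge R^2 .$$
Then, for all $0<C<c_\gamma$,
$$\liminf_{n\to\infty}\ \inf_\Delta\ \mathcal R_n(\Delta,C)>\gamma .$$
\end{theorem}

The trace of $\Gamma_n$ is $\sum_i|\omega(i)|^2\le n$, so $K'=1/M$ is always
admissible. The two theorems therefore give the main result.

\begin{corollary}\label{cor}
Under HYP-1, for every $s>0$ and $0<\gamma<1$, the minimax rate is
$r_n=n^{-2s/(1+4s)}$, and $\Delta_s^*$ attains it.
\end{corollary}

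The denominator $1+2s$ in \cite[Corollary 2.2]{AP} is a misprint: both theorems
of that paper use $1+4s$.

\subsection{Discussion about the constants $c_\gamma$ and $C_\gamma$}

We mark the constants of \cite{AP} with the superscript AP.
\medskip

\noindent\underline{The lower bound}\\
Theorem 2.2 of \cite{AP} has
$$(c_\gamma^{\AP})^4=\Big(\frac{C_1^2}{LK^2}\ln[1+4(1-\gamma)^2]\wedge2R^2\Big)
\frac{2^{-4s}}{4M^2}.$$
Its proof takes the smallest eigenvalue to be exactly $Kn$, so that we may
choose $K'=K$. An upper bound on $\lambda_n$ is indeed needed for this constant
(Example \ref{exK}). The number $C_1$ is a lower bound on $[0,1[$ for densities
bounded by $R$, so $C_1^2\le R\wedge R^2$. Since $L\ge1/2$ (Lemma \ref{wav}), we
obtain $c_\gamma\ge2^sc_\gamma^{\AP}$. Theorem \ref{low} thus contains the
original lower bound.
\medskip

\noindent\underline{The upper bound}\\
Theorem 2.1 of \cite{AP} has
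$$t^{\AP}=\Big(2\sqrt{\frac{C_T}{\gamma}}+8LR^2\Big)\frac MK,\qquad
(C_\gamma^{\AP})^2=2\Big(\frac1K\sqrt{\frac{6C_T}{\gamma}}+R
+\frac{t^{\AP}}M\Big).$$
The constant $C_T=C_T(R,L,\|\phi\|_\infty)$ produced by its proof is at least
$448RL^3\|\phi\|_\infty^2$, hence at least $16R\Phi$. It follows that
$\tau\le K^{-1}\sqrt{2MC_T/\gamma}\le t^{\AP}$. So Theorem \ref{up} applies with
the original threshold $t=t^{\AP}$, and then
$$C_\gamma^2\le\max(1,M/2)\,(C_\gamma^{\AP})^2 .$$
For $M\le2$ this recovers the printed constant. For large $M$ and $s$, no test
attains the printed constant (Example \ref{exM}). The reason is that the proof
in \cite{AP} uses $\sum_l\|p_l-q_l\|_2^2\ge MC^2r_n^2$, whereas $\mathcal H_1$
separates only one pair of components. If that inequality is added to
$\mathcal H_1$, then (\ref{signal}) below becomes $x\ge M(C^2-R)$, and our proof
gives the printed constant for every $M$. For $\mathcal H_1$ as it stands, the
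choice $t=\tau$ gives $C_\gamma^2=R+2\tau$, which is of order $\sqrt M/K$
instead of $M/K$.

Finally, the alternative displayed in \cite{AP} bounds only the separated pair
by $R$, but the proof there uses this bound for all components. We have
included it in the model, since the theorem fails without it (Example
\ref{exR}).

\section{Open questions}\label{sec3}

The rate is settled, but a gap remains between $c_\gamma$ and $C_\gamma$.
Example \ref{exM} shows that a bound on $KC_\gamma^2$ valid for all $s$ must
grow with $M$, and Theorem \ref{up} shows that $\sqrt M$ is enough. We have not
determined the right order. As only one pair of components need differ, a
maximum over $l$ may do better than the sum in $T_j$. The case of estimated
weights, raised in \cite{AP}, is not covered either, because the first identity
in (\ref{weights}) is then only approximate.

\section{Proofs of main results}\label{sec4}

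\subsection{Proof of the Proposition}

\noindent{\it Proof of Proposition \ref{mse}.}
In the Hilbert space $H=\ell_2(\mathbb Z;\mathbb R^M)$, consider the independent
bounded vectors
$$X_i=\frac1n\big(a(i)\phi_{jk}(Y_i)-b(i)\phi_{jk}(Z_i)\big)_{k\in\mathbb Z},
\qquad\mbox{so that}\qquad T_j=\sum_{i\ne i'}\langle X_i,X_{i'}\rangle .$$
Put $m_i=\E X_i$, $\xi_i=X_i-m_i$ and $\mu=\sum_im_i$. By (\ref{weights}),
$\frac1n\sum_i(a(i)f_i-b(i)g_i)=\vec p-\vec q$, and therefore $\|\mu\|^2=D_j$.

For $v\in H$, let $V=\sum_kv_k\phi_{jk}$, a function with values in
$\mathbb R^M$. Then $n\langle X_i,v\rangle=a(i)^*V(Y_i)-b(i)^*V(Z_i)$ is a
difference of independent variables. We use in turn $f_i,g_i\le R$, the
inequality in (\ref{weights}) and Parseval's identity. With $\kappa=2R/(Kn)$,
this gives
\begin{equation}\label{key}
\sum_i\E\langle\xi_i,v\rangle^2
\le\frac R{n^2}\int\sum_i\big[(a(i)^*V)^2+(b(i)^*V)^2\big]
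\le\kappa\int|V|^2=\kappa\|v\|^2 .
\end{equation}
Taking traces in (\ref{weights}) gives
$n^{-2}\sum_i(|a(i)|^2+|b(i)|^2)\le2M/(Kn)$. Hence
\begin{equation}\label{traces}
S:=\sum_i\E\|\xi_i\|^2\le\frac{2M\Phi\,2^j}{Kn},\qquad
B:=\sum_i\|m_i\|^2\le\frac{4MR}{Kn}.
\end{equation}
The first bound uses $\sum_k\phi_{jk}^2\le\Phi2^j$. The second uses Bessel's
inequality and $\|f_i\|_2^2,\|g_i\|_2^2\le R$, which give
$n^2\|m_i\|^2\le2R(|a(i)|^2+|b(i)|^2)$.

Substituting $X_i=m_i+\xi_i$ in $T_j$, we get
$$T_j-D_j=2\sum_{i<i'}\langle\xi_i,\xi_{i'}\rangle
+2\sum_i\langle\xi_i,\mu-m_i\rangle-B .$$
The summands are pairwise orthogonal, because in the product of any two of them
some $\xi_i$ occurs exactly once. Thus
\begin{align*}
\E(T_j-D_j)^2
&\le2\sum_{i'}\sum_{i\ne i'}\E\langle\xi_i,\xi_{i'}\rangle^2
+8\sum_i\E\langle\xi_i,\mu\rangle^2+8\sum_i\E\langle\xi_i,m_i\rangle^2+B^2\\
&\le2\kappa S+8\kappa D_j+8\kappa B+B^2 .
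\end{align*}
Here (\ref{key}) was applied with $v=\xi_{i'}$ (conditionally on $\xi_{i'}$),
with $v=\mu$, and with $v=m_i$ (keeping one term of the sum). It remains to
insert (\ref{traces}). \hfill$\Box$

\subsection{Proofs of Theorems}

\noindent{\it Proof of Theorem \ref{up}.}
Put $x=D_{j_n}/r_n^2$. We have $2^{j_n}\le2n^2r_n^4$ and $nr_n^2\to\infty$, so
Proposition \ref{mse} gives
$$\E\big(T_{j_n}/r_n^2-x\big)^2\le\gamma\tau^2/2+\varepsilon_n(1+x),$$
where $\varepsilon_n\to0$ does not depend on $(\vec p,\vec q)$.

Under $\mathcal H_0$ we have $x=0$. As $t\ge\tau$, Markov's inequality gives
$\Prob(\Delta_s^*=1)\le\gamma/2+\varepsilon_n/\tau^2$.

Under $\mathcal H_1$, apply Parseval's identity and the Besov condition to a
pair with $\|p_l-q_l\|_2\ge Cr_n$. By (\ref{level}),
\begin{equation}\label{signal}
x\ge r_n^{-2}\big(C^2r_n^2-R\,2^{-2j_ns}\big)\ge C^2-R\ge t+\tau .
\end{equation}
Markov's inequality now gives
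$$\Prob(\Delta_s^*=0)\le\frac{\gamma\tau^2/2+\varepsilon_n(1+x)}{(x-t)^2}
\le\frac\gamma2+\varepsilon_n\,\frac{1+t+\tau}{\tau^2},$$
since the middle term is decreasing in $x>t$. We add the two errors and let
$n\to\infty$. \hfill$\Box$
\bigskip

\noindent{\it Proof of Theorem \ref{low}.}
Exchanging the samples if necessary, we may assume that
$\Gamma_n'\theta=\lambda_n\theta$ for a vector $\theta$ with
$\max_l|\theta_l|=1$. The numbers $w_i=\theta^*\sigma(i)$ then satisfy
$$\sum_iw_i^2=\lambda_n|\theta|^2\le MK'n .$$
Let $\rho=(R\wedge R^2)/2$ and let $p$ be the uniform density on $[0,1/\rho]$.
Taking all components equal to $p$ defines a point of $\Theta_0$, with law
$\Prob_0$.

Let $j=j_n-1$, and let $\mathcal T$ be the set of $k$ such that
$[k-L,k+L]\subset[0,2^j/\rho]$. Its cardinality $N$ satisfies $N\sim2^j/\rho$.
For $\zeta\in\{-1,1\}^{\mathcal T}$ put
$$h_\zeta=\frac{Cr_n}{\sqrt N}\sum_{k\in\mathcal T}\zeta_k\psi_{jk},\qquad
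p_l=p,\qquad q_l=p+\theta_lh_\zeta .$$
The function $h_\zeta$ is supported in $[0,1/\rho]$ and has integral zero. Also
$\|h_\zeta\|_\infty\le Cr_n\lceil2L\rceil\|\psi\|_\infty\sqrt{2^j/N}\to0$. So for
large $n$ the $q_l$ are densities bounded by $2\rho\le R$. Moreover
$\|h_\zeta\|_2=Cr_n$, and $2^{2js}\|h_\zeta\|_2^2\le C^2\le R$ by (\ref{level}).
Hence $(\vec p,\vec q)\in\Theta_1(C)$ for every $\zeta$.

Draw $\zeta$ uniformly. The likelihood ratio of the resulting mixture with
respect to $\Prob_0$ is
$\mathcal L=\E_\zeta\prod_i(1+w_ih_\zeta(Z_i)/\rho)$. Every test satisfies
\begin{equation}\label{lecam}
\mathcal R_n(\Delta,C)\ge\E_0(1\wedge\mathcal L)
=1-\tfrac12\E_0|\mathcal L-1|\ge1-\tfrac12\sqrt{\E_0\mathcal L^2-1}.
\end{equation}
Let $\zeta'$ be an independent copy of $\zeta$. By orthonormality,
$\int h_\zeta h_{\zeta'}=C^2r_n^2N^{-1}\sum_k\zeta_k\zeta_k'$. With
$u=C^2r_n^2(\rho N)^{-1}\sum_iw_i^2$, we obtain
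\begin{align}
\E_0\mathcal L^2
&=\E_{\zeta,\zeta'}\prod_i\Big(1+\frac{w_i^2}{\rho}\int h_\zeta h_{\zeta'}\Big)
\nonumber\\
&\le\E_{\zeta,\zeta'}\exp\Big(u\sum_k\zeta_k\zeta_k'\Big)
=(\cosh u)^N\le e^{Nu^2/2}.\label{second}
\end{align}
We could apply $1+y\le e^y$ factor by factor because each factor is the
expectation of a nonnegative variable. Finally $n^2r_n^4\le2^{j+1}$, so
$$\frac{Nu^2}2\le\frac{C^4M^2K'^2\,2^j}{\rho^2N}
\longrightarrow\frac{C^4M^2K'^2}{\rho}<\ln[1+4(1-\gamma)^2].$$
Together with (\ref{lecam}) and (\ref{second}), this proves the theorem.
\hfill$\Box$

\section{Appendix}

For completeness we first prove the standard wavelet facts quoted above.

\begin{lemma}\label{wav}
The wavelet $\psi$ is bounded, $\int\psi=0$, and $L\ge1/2$.
\end{lemma}

\noindent{\it Proof of Lemma \ref{wav}.}
The function $\psi$ is orthogonal to all $\psi_{jk}$ with $j\ge1$ and has compact
support. It is therefore a finite combination of the $\phi_{1k}$, hence bounded.
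Next let $e_j$ be the sum of the squared wavelet coefficients of
$\mathbf 1_{[0,1]}$ over all levels $j'\ge j$, so that $e_j\to0$. At least
$2^j-2L-1$ coefficients of level $j$ equal $2^{-j/2}\int\psi$, which forces
$\int\psi=0$. If $L<1/2$, the $\phi_{jk}$, $k\in\mathbb Z$, all vanish on a
subset of $[0,1]$ of measure $1-2L$. Then $e_j\ge1-2L$, a contradiction.
\hfill$\Box$
\medskip

The three examples below play no part in the proofs. They only justify the
amendments of Section 2.4. By \emph{pure weights} we mean that $Y_i$ and $Z_i$
are drawn from the component $l\equiv i\pmod M$. For $n\ge M$, each component
then receives between $n/(2M)$ and $2n/M$ observations of each sample, and HYP-1
holds with $K=1/(2M)$.

\begin{example}[No test attains $C_\gamma^{\AP}$ for all $M$ and $s$]
\label{exM}\upshape
Take pure weights. Then $(C_\gamma^{\AP})^2<AM$ for a constant $A$ that depends
on neither $M$ nor $s$. Let $C^2=AM$ and choose $s$ with $4^{-s}C^2\le R$. We
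repeat the construction of Theorem \ref{low} at level $j=j_n-2$, with $\theta$
the $l$-th coordinate vector. The alternatives lie in $\Theta_1(C)$, because
$2^{2js}C^2r_n^2\le4^{-s}C^2$. Since $\sum_iw_i^2\le2n/M$ and
$n^2r_n^4\le2^{j+2}$, inequality (\ref{second}) shows that the likelihood ratio
$\mathcal L_l$ satisfies $\limsup_n\E_0\mathcal L_l^2\le e^{8A^2/\rho}$.

The variables $\mathcal L_1,\dots,\mathcal L_M$ depend on disjoint sets of
observations, so they are independent under $\Prob_0$. Their average has variance
at most $M^{-1}e^{8A^2/\rho}+o(1)$. If $M$ was chosen large enough, (\ref{lecam})
applied to this average gives
$\liminf_n\inf_\Delta\mathcal R_n(\Delta,C)>\gamma$, although $C>C_\gamma^{\AP}$.
\end{example}

\begin{example}[All components must be bounded]\label{exR}\upshape
Take $M=2$, pure weights, $n=2m$ and the Haar basis. Let $p_1=p$ be the uniform
density on $[0,1/\rho]$, and $q_1=p+Cr_n\psi_{j_00}$ for a fixed $j_0$ with
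$2^{j_0}\ge\rho$. Let $p_2=q_2$ be uniform on $[0,2^{1-j_n}[$. By Proposition
\ref{mse} for one component, the term $l=1$ of $T_{j_n}$ is $O_{\Prob}(r_n^2)$.
The term $l=2$ equals $2^{j_n+1}m^{-2}\sum_{i\ne i'}\eta_i\eta_{i'}$, with $i,i'$
even and $\eta_i=\mathbf 1\{Y_i<2^{-j_n}\}-\mathbf 1\{Z_i<2^{-j_n}\}$. The
$\eta_i$ are i.i.d.\ with mean $0$ and variance $1/2$. Since
$m2^{-j_n}r_n^2\to0$, the variable $m2^{-j_n}(T_{j_n}-tr_n^2)$ converges in law to
$\chi_1^2-1$. Hence $\Prob(\Delta_s^*=0)\to\Prob(\chi_1^2\le1)>2/3$, whatever $t$
and $C$.
\end{example}

\begin{example}[HYP-1 alone does not give $c_\gamma^{\AP}$]\label{exK}\upshape
For $M=1$ we have $\lambda_n=n$, so HYP-1 holds for every $K<1$. For small $K$,
the printed formula gives $(c_\gamma^{\AP})^2=4^{-s}R/\sqrt2$. The same value
would result from an unrestricted $C_1$. Now compute $\tau$ with $K=1/2$, so that
$\tau$ is proportional to $\sqrt R$. The proof of Theorem \ref{up}, run at level
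$j_n+d$ with $t=2^{d/2}\tau$, gives asymptotic risk at most $\gamma$ as soon as
$C^2\ge4^{-sd}R+2^{1+d/2}\tau$. Choosing first $d$ and then $R$ large makes this
quantity smaller than $(c_\gamma^{\AP})^2$.
\end{example}

\end{document}
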